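# THE NUMBER OF INDEPENDENT COPIES IN A SECOND-ORDER STOCHASTIC MAXIMUM PRINCIPLE FOR MEAN-FIELD SINGULAR CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise maximum principles for mean-field control are built from the coefficients and their derivatives, evaluated along a few independent copies of the trajectory. We determine what conditions of this kind with $N\ge3$ copies can guarantee about the second variation at a singular control, whatever adjoint equations they use. The diffusion is uncontrolled and the coefficients are smooth and bounded. The second variation is taken along spikes, and its two-particle kernel is assumed bounded by $1$. If its one-particle term vanishes, the best lower bound that can be guaranteed is exactly $-1/(N-1)$. If that term is at least $\kappa>0$, then for each fixed $\varepsilon\in(0,1)$ the number of copies needed to guarantee $-\varepsilon$ has exact order $\log(1/\kappa)$ as $\kappa\to0$. Thus, in the worst case, no fixed number of copies improves on the trivial bound $-1$. The examples are planar problems with a random initial state and zero diffusion, built on graphs of Cai–Fürer–Immerman type.

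## 1. Introduction

Let the state be governed by
$$dX_t=b(t,X_t,\mathcal L(X_t),v_t)\,dt+\sigma(t,X_t,\mathcal L(X_t))\,dB_t, \tag{1}$$
where $\mathcal L$ denotes the law and $X_0$ is given, possibly random. A control with values in a set $U$ is optimal if it minimizes
$$J(v)=\mathbb E\Big[\int_0^T h(t,X_t,\mathcal L(X_t),v_t)\,dt+\Phi(X_T,\mathcal L(X_T))\Big]. \tag{2}$$

The stochastic maximum principle (SMP) for nonconvex $U$ was proved in general form by Peng [15], and for mean-field systems by Buckdahn, Li and Ma [4]. It gives no information in directions along which the Hamiltonian is constant. Second-order conditions for such singular controls are classical in the deterministic case; see Gabasov and Kirillova [9]. Tang [19] proved a pointwise stochastic version. Zhang and Zhang [20] treated controlled diffusions, and Dong and Meng [7] treated recursive costs.

For (1)–(2), Guo and Xiong [11, Theorem 3.2 of the arXiv version] state that a singular optimal control satisfies
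$$\Delta H_x\Delta b+\tilde{\mathbb E}\big[\Delta H_\mu\Delta\tilde b\big]+\Delta b^*P_t\Delta b\ge0\quad\text{a.s., for a.e. }t. \tag{3}$$
Here $\Delta$ is the increment in the control variable, the tilde marks an independent copy, and $P$ is their second-order adjoint process. Inequality (3) can fail.

**Example 1.1.** Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y$ on $[-2,2]$. Take $T=1$, $U=[0,1]$, $\Phi=0$, $X=(Y,Z)$, $X_0=0$, and
$$dY_t=v_t\,dt,\qquad dZ_t=dB_t,\qquad h=v\,e^t\cos z\int\chi(y')\cos z'\,\mu(dy',dz').$$
Since $M_t=e^{t/2}\cos B_t$ is a martingale,
$$J(v)=\int_0^1\mathbb E[M_tv_t]\,\mathbb E[M_tY_t]\,dt=\tfrac12\big(\mathbb E[M_1Y_1]\big)^2 .$$
So $u\equiv0$ is optimal. All its adjoint processes vanish, and it is singular on $U$. The left side of (3) equals $v^2M_t$, which is negative with positive probability whenever $t,v>0$. ∎

The reason is that a spike confined to an event acts in both copies, so the event enters quadratically. What optimality does imply is the integral condition
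$$\mathbb E\big[K_t|\Lambda|^2\big]+\mathbb E\tilde{\mathbb E}\big[L_t\Lambda\tilde\Lambda\big]\ge0\quad\text{for all bounded $\mathcal F_t$-measurable }\Lambda\ge0. \tag{4}$$
Here $K_t$ is the analogue of Tang's expression. The kernel $L_t$ involves a two-particle adjoint process of the kind introduced by Spille and Stannat [18].

One may hope to recover a pointwise form of (4) by using more adjoint equations or more copies. We determine how far this can go. Let $\gamma_t$ be the infimum of the left side of (4) over $\mathbb E\Lambda=1$, and suppose $|L_t|\le1$. Tang's inequality $K_t\ge0$ alone gives $\gamma_t\ge-1$. We consider all necessary conditions that use $N\ge3$ copies and in which the state enters only through the coefficients (Definition 3.3).

- If $K=0$, an explicit $N$-particle inequality guarantees $\gamma_t\ge-1/(N-1)$, and no such condition does better (Theorem 3.4).
- If $K\ge\kappa>0$ and $\varepsilon\in(0,1)$ is fixed, order $\log(1/\kappa)$ copies are necessary and sufficient to guarantee $\gamma_t\ge-\varepsilon$ as $\kappa\to0$ (Theorem 3.5).

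We know of no earlier lower bound of this kind for maximum principles. The link that we exploit is that a copy of the probability space behaves like a variable in logic with counting.

The combinatorial tools come from earlier work. Graphs that boundedly many variables cannot distinguish are due to Cai, Fürer and Immerman [6], and we use Hella's formulation [12]. Atserias and Dawar [2] obtained approximation gaps in this way; see Pikhurko and Verbitsky [16] for recent gaps in other parameters. Lemma 5.2 is a variant of [6]. Lemma 5.3 combines the random parity systems of [2, 10, 17] with Manurangsi's method of counting bicliques [13]. On the positive side, inequality (12) is a kernel form of the Pólya-type grid test for copositive matrices (see Bomze and de Klerk [3]). The proof of Theorem 3.5(i) adapts the sampling idea of [1] and the increment argument of [8].

Section 2 collects notation and standard facts, and Section 3 states the results. Section 4 expands the cost functional. Section 5 constructs the examples, and Section 6 completes the proofs.

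## 2. Preliminaries

Let $(\Omega,\mathcal F,\mathbb P)$ carry a Brownian motion $B$ and an independent $\sigma$-field $\mathcal F_0$. Together they generate the augmented filtration $(\mathcal F_t)$. We take $B$ scalar; further components only add sums to the formulas.

Superscripts label the factors of $\Omega^N$. Thus $X^i=X(\omega_i)$ and $L^{ij}=L(\omega_i,\omega_j)$. The operator $\mathbb E^i$ integrates $\omega_i$, and $\mathbb E$ integrates all variables. Squares of random variables are written $|\cdot|^2$, and $*$ denotes transposition.

We write $f_\mu(x,\mu,y)$ for the Lions derivative. As in [5, 18], $f\in C_b^{2,1}(\mathbb R^n\times\mathcal P_2(\mathbb R^n))$ means that $f$ and its derivatives $f_x,f_\mu,f_{xx},f_{x\mu},f_{y\mu},f_{\mu\mu}$ are bounded and Lipschitz. Given $X\in L^2$, put $f_\mu^{ij}=f_\mu(X^i,\mathcal L(X),X^j)$, and similarly for the other derivatives. For $\eta\in L^3$, differentiating twice along $X+s\eta$ gives
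$$\begin{aligned}f(X^1+\eta^1,\mathcal L(X+\eta))={}&f^1+f'[\eta]+\tfrac12\mathbb E^2\mathbb E^3\big[\eta^{1*}f_{xx}^1\eta^1+2\eta^{1*}f_{x\mu}^{12}\eta^2\\&+\eta^{2*}f_{y\mu}^{12}\eta^2+\eta^{2*}f_{\mu\mu}^{123}\eta^3\big]+O(|\eta^1|^3+\mathbb E|\eta|^3),\end{aligned}\tag{5}$$
where $f'[\eta]=f_x^1\eta^1+\mathbb E^2[f_\mu^{12}\eta^2]$. Let $S_f^1$ be the symmetric part of $f_{xx}^1+\mathbb E^2f_{y\mu}^{21}$, and let $\Sigma_f^{12}=2f_{x\mu}^{12}+\mathbb E^3f_{\mu\mu}^{312}$. The expectation of the bracket in (5) is
$$f''[\eta]:=\mathbb E\big[\eta^{1*}S_f^1\eta^1+\eta^{1*}\Sigma_f^{12}\eta^2\big].$$

A *graph* is a symmetric function $A:\Theta\times\Theta\to\{0,1\}$ on a finite set $\Theta$. Loops are allowed.

**Definition 2.1** (after [12]). Graphs $A_-$ on $\Theta_-$ and $A_+$ on $\Theta_+$ are *$N$-equivalent* if there is a relation $\approx$ between $\Theta_-^j$ and $\Theta_+^j$, for $0\le j\le N$, such that:

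(a) the empty tuples are related, and $\approx$ is preserved when the same positions are deleted or permuted on both sides;

(b) $\mathbf x\approx\mathbf y$ implies $A_-(x_i,x_l)=A_+(y_i,y_l)$ for all $i,l$;

(c) if $\mathbf x\approx\mathbf y$ have length less than $N$, there is a bijection $\pi:\Theta_-\to\Theta_+$ with $(\mathbf x,x)\approx(\mathbf y,\pi x)$ for every $x$.

We use three classical inequalities.

- *Motzkin–Straus* [14]. If $A$ has no loops and no clique on $N+1$ vertices, then $\sum A(x,y)\nu_x\nu_y\le1-1/N$ for every probability vector $\nu$.
- *Pinsker.* Probability densities $f,g$ satisfy $\mathbb E[f\log(f/g)]\ge\frac12(\mathbb E|f-g|)^2$.
- *Hoeffding.* The average of $k$ independent $[0,1]$-valued variables exceeds its mean by $\delta$ with probability at most $e^{-2k\delta^2}$.

## 3. Formulation of the problem and the main results

Let $U$ be a Borel subset of a Euclidean space, and let $X_0\in L^2(\mathcal F_0;\mathbb R^n)$. Admissible controls are progressively measurable and $U$-valued. The following is assumed throughout.

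**Hypothesis 3.1.** The components of $b,\sigma,h,\Phi$ belong to $C_b^{2,1}$ in $(x,\mu)$, uniformly in $(t,v)$. They and their derivatives are jointly Borel.

Fix an admissible control $u$ with state $X$, and put $H=p\cdot b+q\cdot\sigma+h$. Coefficients without arguments are evaluated along $(X,u,p,q)$. The first superscript also specifies the copy of $u,p,q$.

The first two adjoint equations are
$$-dp^1=(H_x^1+\mathbb E^2H_\mu^{21})^*dt-q^1dB^1,\qquad p_T^1=(\Phi_x^1+\mathbb E^2\Phi_\mu^{21})^*, \tag{6}$$
$$-dP=(b_x^*P+Pb_x+\sigma_x^*P\sigma_x+\sigma_x^*Q+Q\sigma_x+S_H)\,dt-Q\,dB,\qquad P_T=S_\Phi. \tag{7}$$
Following [18], we add an equation on $\Omega^2$:
$$\begin{aligned}-dR^{12}={}&\Big\{b_x^{1*}R^{12}+R^{12}b_x^2+\sigma_x^{1*}V_1^{12}+V_2^{12}\sigma_x^2+\Gamma^{12}+\Sigma_H^{12}\\&+\mathbb E^3\big[b_\mu^{31*}R^{32}+R^{13}b_\mu^{32}+\sigma_\mu^{31*}V_1^{32}+V_2^{13}\sigma_\mu^{32}\big]\Big\}dt\\&-V_1^{12}dB^1-V_2^{12}dB^2,\qquad R_T=\Sigma_\Phi,\end{aligned}\tag{8}$$
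where
$$\Gamma^{12}=2P^1b_\mu^{12}+2(\sigma_x^{1*}P^1+Q^1)\sigma_\mu^{12}+\mathbb E^3[\sigma_\mu^{31*}P^3\sigma_\mu^{32}].$$
Each generator is a bounded linear operator on $L^2$ plus a square-integrable term. Picard iteration therefore gives unique square-integrable adapted solutions.

For $v\in U$, let $\Delta f$ be the change in $f$ when $u_t$ is replaced by $v$. We call $v$ a *singular direction* if $\Delta H=0$ for a.e. $(t,\omega)$. For such a direction, set
$$G=\Delta H_x+\Delta b^*P,\qquad \hat G^{12}=\Delta H_\mu^{12}+\tfrac12\Delta b^{1*}(R^{12}+R^{21*}),$$
$$K=G\,\Delta b,\qquad L^{12}=\tfrac12\big(\hat G^{12}\Delta b^2+\hat G^{21}\Delta b^1\big). \tag{9}$$
A *weight* at time $t$ is a bounded, nonnegative, $\mathcal F_t$-measurable random variable $\Lambda$. Define
$$\mathcal Q_t(\Lambda)=\mathbb E[K_t|\Lambda|^2]+\mathbb E[L_t^{12}\Lambda^1\Lambda^2],\qquad\gamma_t=\inf\{\mathcal Q_t(\Lambda):\Lambda\text{ a weight},\ \mathbb E\Lambda=1\}. \tag{10}$$
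For a progressive $[0,1]$-valued process $a$, let $J[a]$ be the cost obtained by replacing $f=b,h$ with $(1-a_t)f(\cdot,u_t)+a_tf(\cdot,v)$.

**Proposition 3.2.** *Let $v$ be a singular direction. For a.e. $t$ and every weight $\Lambda$ at time $t$,*
$$\lim_{\theta\downarrow0}\lim_{\rho\downarrow0}\frac{J[\rho\Lambda1_{[t,t+\theta]}]-J(u)}{(\rho\theta)^2}=\frac12\mathcal Q_t(\Lambda). \tag{11}$$
*If $u$ is optimal, then for a.e. $t$ we have $\gamma_t\ge0$ and $K_t\ge0$ a.s.*

When $\mathbb E\Lambda=1$, the expected duration of the spike in (11) is $\rho\theta$. Hence $\gamma_t/2$ is the worst change in cost per squared expected duration. If $L$ is bounded, rescaling the cost makes $|L|\le1$.

We next specify the conditions under study. Fix $n,T,U$, and consider rules that assign to each problem and admissible control a real process $F_t(\omega_1,\dots,\omega_N)$, up to $dt\otimes\mathbb P^{\otimes N}$-null sets.

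**Definition 3.3.** The *$N$-copy expressions* form the smallest class of such rules with the following properties.

(E1) It contains $t$ and the components of $u_t^i$. It contains the components of $b,\sigma,h$ and of their derivatives of any order, evaluated at $t$, at $\mathcal L(X_t)$, at points among $X_t^1,\dots,X_t^N$, and at $u_t^i$ or a fixed $v\in U$. The same holds for $\Phi$ at time $T$.

(E2) It is closed under permuting the copies and under applying a Borel function to countably many expressions.

(E3) It is closed under $\mathbb E^i$, $\mathbb E^i[\,\cdot\,|\mathcal F_t]$, $\int_0^t\cdot\,ds$ and $\int_t^T\cdot\,ds$.

(E4) With $F$, it contains the integrand against $B^i$ in the martingale representation of $\int_0^TF_s\,ds$.

The result is set to $0$ if a derivative does not exist, if $F\notin L^1$ in (E3), or if $F\notin L^2$ in (E4).

A control *passes* a family of expressions if each of them is nonnegative a.e. An *$N$-copy SMP* is any family of $N$-copy expressions that all optimal controls pass.

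**Remark 1.** The family may be infinite, and a copy may be reused after it has been integrated out. Almost everywhere limits are covered by (E2). Picard iterates converge geometrically in $L^2$, hence a.e., so the solutions of (6)–(8) are 3-copy expressions. So are $K$, $L$ and the left side of (3). Provisos such as "$v$ is singular" or "$K_t=0$ a.s." are imposed by multiplying by indicators, which are again expressions.

The essential restriction is that the state enters only through the coefficients. If arbitrary functions of $X_0$ and $B$ were allowed, one could list the weights themselves and restate the integral condition (4).

Our main results follow. In both, $N\ge3$, and $v$ denotes a singular direction in part (i).

**Theorem 3.4** (vanishing one-particle term).

*(i) If $u$ is optimal, then for a.e. $t$ at which $K_t=0$ and $|L_t|\le1$ a.s.,*
$$\sum_{1\le i\ne j\le N}L_t^{ij}\ge-N\quad\text{a.s.} \tag{12}$$
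*For any control, (12) at such a time implies $\gamma_t\ge-1/(N-1)$.*

*(ii) Let $0<\varepsilon<1/(N-1)$. There is a smooth problem with $n=2$, $T=1$, $U=[0,1]$, $\sigma=0$ and random $X_0$ in which $u\equiv0$ passes every $N$-copy SMP, although the direction $1$ is singular with $K\equiv0$, $|L|\le1$ and $\gamma_t<-\varepsilon$ for all $t$.*

**Theorem 3.5** (positive one-particle term).

*(i) For nonnegative $\phi\in C_c(\mathbb R^{N-1})$, put $\phi^i=\phi(K_t^i,L_t^{i3},\dots,L_t^{iN})$, $i=1,2$. If $u$ is optimal, then for every such $\phi$,*
$$\mathbb E^1\big[K_t^1|\phi^1|^2\big]+\mathbb E^1\mathbb E^2\big[L_t^{12}\phi^1\phi^2\big]\ge0\quad\text{for a.e. }(t,\omega_3,\dots,\omega_N). \tag{13}$$
*Let $0<\kappa<1$. For any control satisfying these inequalities, and a.e. $t$ at which $K_t\ge\kappa$ and $|L_t|\le1$ a.s.,*
$$\gamma_t\ge-\sqrt{\frac{8\log(1/\kappa)}{N-1}}.$$

*(ii) There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and*
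$$0<\kappa\le\min\Big\{\big(\varepsilon(1-\varepsilon)/16\big)^{18},\ (1-\varepsilon)^{CN}\Big\}. \tag{14}$$
*There is a smooth problem with $n=2$, $T=1$, $U=[0,1]$, $\sigma=0$ and random $X_0$ in which $u\equiv0$ passes every $N$-copy SMP, although the direction $1$ is singular with $K\equiv\kappa$, $|L|\le1$ and $\gamma_t<-\varepsilon$ for all $t$.*

By Remark 1, (12) and (13) are $N$-copy SMPs, so the two parts of each theorem can be compared. Let $N(\kappa,\varepsilon)$ be the least $N\ge3$ such that, for all $n,T,U$, some $N$-copy SMP guarantees $\gamma_t\ge-\varepsilon$ a.e. in every singular direction with $|L|\le1$ and $K\ge\kappa$. Define $N_0(\varepsilon)$ in the same way with $K\equiv0$.

**Corollary 3.6.** *For $0<\varepsilon<1$ and $0<\kappa\le(\varepsilon(1-\varepsilon)/16)^{18}$,*
$$N_0(\varepsilon)=1+\Big\lceil\frac1\varepsilon\Big\rceil,\qquad \frac{\log(1/\kappa)}{C\log\frac1{1-\varepsilon}}<N(\kappa,\varepsilon)\le2+\frac{8\log(1/\kappa)}{\varepsilon^2}.$$

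The order in $\kappa$ is thus exact for each $\varepsilon$. As $\varepsilon\to0$, the factor in front of $\log(1/\kappa)$ has order between $\varepsilon^{-1}$ and $\varepsilon^{-2}$, and we do not determine it.

## 4. Expansion of the cost functional along weighted spikes

Let $v$ be a singular direction and let $a\ge0$ be bounded and progressive. Define the variational process by
$$dY=(b'[Y]+a\,\Delta b)\,dt+\sigma'[Y]\,dB,\qquad Y_0=0 .$$

**Lemma 4.1.** *As $\rho\downarrow0$,*
$$J[\rho a]-J(u)=\rho^2\,\mathbb E\int_0^Ta^1\big(G^1Y^1+\hat G^{12}Y^2\big)ds+O(\rho^3).$$

*Proof.* Let $X+\eta$ be the state belonging to $\rho a$. For every $k\ge2$, the Burkholder–Davis–Gundy and Gronwall inequalities give $\sup_s|Y_s|\in L^k$ and
$$\big\|\sup\nolimits_s|\eta_s|\big\|_{L^k}=O(\rho),\qquad\big\|\sup\nolimits_s|\eta_s-\rho Y_s|\big\|_{L^k}=O(\rho^2). \tag{15}$$
Indeed, the forcing term is $O(\rho)$ in the equation for $\eta$, and $O(\rho^2+|\eta|^2+\mathbb E|\eta|^2)$ in the equation for $\eta-\rho Y$.

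Write $f\langle\eta\rangle$ for $f$ evaluated at $(X+\eta,\mathcal L(X+\eta))$, with $u,p,q$ unchanged. Itô's formula for $p\cdot\eta$ gives
$$\begin{aligned}J[\rho a]-J(u)={}&\mathbb E\int_0^T\big(H\langle\eta\rangle-H-H'[\eta]+\rho a\,\Delta H\langle\eta\rangle\big)ds\\&+\mathbb E\big[\Phi\langle\eta_T\rangle-\Phi-\Phi'[\eta_T]\big].\end{aligned}$$
Apply (5), (15) and $\Delta H=0$. The remainders carry the square-integrable factor $1+|p|+|q|$, so the right side equals
$$\frac{\rho^2}2\Big(\Phi''[Y_T]+\int_0^TH''[Y]\,ds\Big)+\rho^2\,\mathbb E\int_0^Ta^1\big(\Delta H_x^1Y^1+\Delta H_\mu^{12}Y^2\big)ds+O(\rho^3). \tag{16}$$

Next apply Itô's formula to $Y^*PY$ and $Y^{1*}R^{12}Y^2$. The stochastic integrals are martingales because $\sup_s|Y_s|$ has all moments. After relabelling copies, we obtain
$$\mathbb E[Y_T^*S_\Phi Y_T]=\mathbb E\int_0^T\big(-Y^{1*}S_H^1Y^1+Y^{1*}\Gamma^{12}Y^2+2a^1\Delta b^{1*}P^1Y^1\big)ds,$$
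$$\mathbb E[Y_T^{1*}\Sigma_\Phi^{12}Y_T^2]=\mathbb E\int_0^T\big(-Y^{1*}(\Sigma_H^{12}+\Gamma^{12})Y^2+a^1\Delta b^{1*}(R^{12}+R^{21*})Y^2\big)ds.$$
Add these identities and substitute in (16). ∎

*Proof of Proposition 3.2.* Let $t\in(0,T)$ be a Lebesgue point of the $L^2$-valued functions $s\mapsto\Delta b_s,\ G_s,\ \hat G_s$. Take $a=\Lambda1_{[t,t+\theta]}$. Then $Y=0$ before time $t$, and $\|Y_s\|_{L^2}=O(\theta)$ on $[t,t+\theta]$. Uniformly on that interval, in $L^2$,
$$Y_s=\Lambda\int_t^s\Delta b_r\,dr+O(\theta^{3/2})=(s-t)\Lambda\,\Delta b_t+o(\theta).$$
Lemma 4.1 now gives (11).

Suppose $u$ is optimal and $\rho\Lambda\le1$. Let $a_k(s)=1$ if $s\in[t,t+\theta]$ and the fractional part of $ks$ is less than $\rho\Lambda$, and let $a_k(s)=0$ otherwise. Then $J[a_k]$ is the cost of an admissible control. For each bounded measurable process $f$,
$$\sup_r\Big|\int_0^r(a_k-\rho a)f\,ds\Big|\to0$$
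pointwise and boundedly. Apply this to the increments of $b$ and $h$ along the state of $\rho a$. Gronwall's inequality yields $J[a_k]\to J[\rho a]$. Hence $J[\rho a]\ge J(u)$, and $\mathcal Q_t(\Lambda)\ge0$.

Finally, take $\mathcal E\in\mathcal F_t$. By the Cauchy–Schwarz inequality, the second term of $\mathcal Q_t(1_{\mathcal E})$ is at most $\|L_t1_{\mathcal E\times\mathcal E}\|_{L^2}\mathbb P(\mathcal E)$, which is $o(\mathbb P(\mathcal E))$ as $\mathbb P(\mathcal E)\to0$. Since $\mathcal F_t$ has no atoms, $K_t\ge0$ a.s. ∎

## 5. Construction of problems that $N$ copies cannot distinguish

Let $A$ be a graph on $\{0,\dots,m-1\}$, and let $\kappa\ge0$ and $0\le\beta\le2$. Fix $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]$. Put
$$\ell(z,z')=1-\beta\sum_{x,x'}A(x,x')\psi(z-x)\psi(z'-x')\in[-1,1].$$

The problem $\mathsf P(A,\kappa,\beta)$ has $T=1$, $U=[0,1]$ and state $X=(Y,Z)$. Initially $Y_0=0$, and $Z_0$ is uniform on $[0,m)$. With $\chi$ as in Example 1.1, the coefficients are
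$$b=(v,0),\qquad\sigma=0,\qquad\Phi=0,\qquad h=v\Big(\kappa\chi(y)+\int\ell(z,z')\chi(y')\,\mu(dy',dz')\Big).$$
Hypothesis 3.1 holds, and $Z$ is constant in time. Write $Z=\xi+\zeta$ with $\xi=\lfloor Z\rfloor$. Then $\xi$ and $\zeta$ are independent and uniform.

For $u\equiv0$, all adjoint processes vanish and every direction is singular. In the direction $1$, formula (9) gives
$$K_t=\kappa,\qquad L_t^{12}=\ell(Z^1,Z^2)=1-\beta A(\xi^1,\xi^2)\psi(\zeta^1)\psi(\zeta^2).$$
We therefore drop the subscript from $\mathcal Q_t$. For any control we have $0\le Y_t\le1$, and the symmetry of $\ell$ gives $\mathbb Eh=\frac12\frac d{dt}\mathcal Q(Y_t)$. Thus
$$J(v)=\frac12\,\mathcal Q\Big(\int_0^1v_t\,dt\Big). \tag{17}$$

For a weight with $\mathbb E\Lambda=1$, put $\nu_x=\mathbb E[\Lambda1_{\{\xi=x\}}]$ and $\alpha=\sum A(x,x')\nu_x\nu_{x'}$. Then
$$\mathcal Q(\Lambda)\ge\kappa\,\mathbb E|\Lambda|^2+1-\beta\alpha. \tag{18}$$
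For a nonempty vertex set $\mathcal C$, let $\Lambda_{\mathcal C}$ be the indicator of $\{\xi\in\mathcal C,\ \frac14\le\zeta\le\frac34\}$, divided by its mean. This is a weight at every time, and it gives equality in (18).

**Lemma 5.1.** *Let $A_-$ and $A_+$ be $N$-equivalent. At $u\equiv0$, every $N$-copy expression has the same distribution under $dt\otimes\mathbb P^{\otimes N}$ in $\mathsf P(A_-,\kappa,\beta)$ and in $\mathsf P(A_+,\kappa,\beta)$. In particular, if $u\equiv0$ is optimal in the second problem, then it passes every $N$-copy SMP in the first.*

*Proof.* Write $\boldsymbol\xi=(\xi^1,\dots,\xi^N)$ and $\boldsymbol\zeta=(\zeta^1,\dots,\zeta^N)$. Call an expression *matched* if its values in the two problems have the form $f_\pm(t,\boldsymbol\xi,\boldsymbol\zeta)$, where
$$f_-(\cdot,\mathbf x,\cdot)=f_+(\cdot,\mathbf y,\cdot)\quad\text{a.e., whenever }\mathbf x\approx\mathbf y .$$
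Applying Definition 2.1(c) $N$ times produces a bijection $\Pi:\Theta_-^N\to\Theta_+^N$ with $\mathbf x\approx\Pi\mathbf x$. So a matched expression has the same distribution, and the same integrability, in both problems. It suffices to show that all expressions are matched.

Since $Y\equiv0$ and $\chi(0)=0$, each expression in (E1) is $t$, a constant, or a constant multiple of
$$\partial_z^k\partial_{z'}^l\ell(Z^i,Z^j)=1_{\{k=l=0\}}-\beta A(\xi^i,\xi^j)\psi^{(k)}(\zeta^i)\psi^{(l)}(\zeta^j).$$
These are matched by (b). Borel functions and time integrals preserve the property. So do permutations, by (a). A matched expression is $\mathcal F_0^{\otimes N}$-measurable, so conditional expectations leave it unchanged and (E4) returns $0$.

It remains to consider $\mathbb E^N$. Let $\mathbf x\approx\mathbf y$, and delete the last entries to get $\mathbf x'\approx\mathbf y'$. With the bijection $\pi$ from (c),
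$$\frac1m\sum_x\int_0^1f_-(t,(\mathbf x',x),\boldsymbol\zeta)\,d\zeta^N=\frac1m\sum_x\int_0^1f_+(t,(\mathbf y',\pi x),\boldsymbol\zeta)\,d\zeta^N .$$
The two sides are the values of $\mathbb E^NF$ in the two problems. ∎

We need two families of equivalent graphs.

**Lemma 5.2.** *For $k>N\ge2$, there are $N$-equivalent graphs without loops such that $A_-$ has a clique on $k$ vertices and $A_+$ has no clique on $N+1$ vertices.*

*Proof.* Let $S$ range over the subsets of $\{1,\dots,k\}$ of size $N+1$. A vertex is a pair $(i,a)$, where $1\le i\le k$ and $a$ consists of bits $a_{S,j}\in\mathbb F_2$ indexed by $S\ni i$ and $j\in S\setminus\{i\}$. For each $S\ni i$ we require
$$\sum_ja_{S,j}=0\ \text{ in }A_-,\qquad\sum_ja_{S,j}=1_{\{i=\min S\}}\ \text{ in }A_+ .$$
Join $(i,a)$ and $(j,a')$ if $i\ne j$ and $a_{S,j}=a'_{S,i}$ for all $S\supset\{i,j\}$.

The vertices $(i,0)$ form a clique in $A_-$. If $A_+$ had a clique on $N+1$ vertices, their first coordinates would form a set $S$. In the sum of the $N+1$ constraints for this $S$, the bits cancel in pairs, giving $0=1$.

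Declare $((i_l,a_l))_l\approx((i_l,a_l+g_{i_l}))_l$ whenever $\{(i,g_i):i\in I\}$ is a clique of $A_+$, where $I$ is the set of the $i_l$. Property (a) is clear. Property (b) holds because the same bit is added to both sides of each adjacency equation.

For (c), we have $|I|\le N-1$. For each $i\notin I$ and $S\ni i$, set $(g_i)_{S,j}=(g_j)_{S,i}$ for $j\in S\cap I$. At least one of the $N$ bits $(g_i)_{S,j}$ is still free, so the constraint for $S$ can be met. Each such vertex $(i,g_i)$ extends the clique. The required bijection is $(i,a)\mapsto(i,a+g_i)$. ∎

Let $\tau_r(A)$ be the probability that $A(x_i,y_j)=1$ for all $i,j\le r$, when the $2r$ vertices are chosen independently and uniformly.

**Lemma 5.3.** *There is an absolute integer $C_0$ such that, for every $N$ and $r=C_0N$, there are $N$-equivalent graphs with the following properties:*

- *$A_-=1$ on $\mathcal C\times\mathcal C$, for a set $\mathcal C$ containing exactly a quarter of the vertices;*
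- *$\tau_r(A_+)\le2^{-9r/2}$.*

*Proof.* Let $D$ be a large absolute integer, and put $k=12DN$ and $r=4k$.

*Step 1: a random linear system.* Choose $10^4k$ equations over $\mathbb F_2$ in $k$ variables,
$$\lambda_e(g):=g_{i(e,1)}+g_{i(e,2)}+g_{i(e,3)}=w_e,$$
with all indices and right sides independent and uniform.

The vertices of $A_+$ are the pairs $(e,a)$ with $a\in\mathbb F_2^3$ and $a_1+a_2+a_3=w_e$. For $A_-$, replace $w_e$ by $0$. The vertex $(e,a)$ carries the three *literals* $(i(e,l),a_l)$. Two vertices, possibly equal, are adjacent unless one carries $(i,0)$ and the other carries $(i,1)$ for some $i$. The set $\mathcal C$ of all $(e,0)$ has the first property.

For a set $\mathcal A$ of literals, let $f(\mathcal A)$ be the fraction of vertices of $A_+$ whose literals all lie in $\mathcal A$. We claim that the system can be chosen so that
$$f(\mathcal A)\le(|\mathcal A|/2k)^3+10^{-2}\quad\text{for all }\mathcal A, \tag{19}$$
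$$\text{any }j\le12N\text{ equations contain at least }7j/4\text{ distinct indices.} \tag{20}$$

The quantity $f(\mathcal A)$ is an average of $10^4k$ independent $[0,1]$-valued variables with mean $(|\mathcal A|/2k)^3$. By Hoeffding's inequality, (19) fails with probability at most $4^ke^{-2k}<0.55$.

If $j$ equations violate (20), more than $5j/4$ of their $3j$ indices repeat an earlier one. Each repetition has conditional probability at most $3j/k\le3/D$. So, for large $D$, (20) fails with probability at most
$$\sum_{j=1}^{12N}\binom{10^4k}{j}2^{3j}\Big(\frac{3j}k\Big)^{5j/4}\le\sum_{j\ge1}\big(10^6(3/D)^{1/4}\big)^j\le\frac13 .$$
Fix a system satisfying (19) and (20).

*Step 2: the bound on $\tau_r$.* Suppose every $x_i$ is adjacent to every $y_j$ in $A_+$. Let $\mathcal A$ be the set of literals carried by the $x_i$. The literals of the $y_j$ then lie in
$$\mathcal A'=\{(i,c):(i,c+1)\notin\mathcal A\},\qquad|\mathcal A'|=2k-|\mathcal A|.$$
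By (19), $f(\mathcal A)f(\mathcal A')\le\frac1{64}+10^{-2}+10^{-4}<\frac1{32}$. Summing over $\mathcal A$ gives $\tau_r(A_+)\le4^k32^{-r}=2^{-9r/2}$.

*Step 3: consistent assignments.* For a set $F$ of equations, put $\lambda_F=\sum_{e\in F}\lambda_e$ and $w_F=\sum_{e\in F}w_e$. If $|F|\le12N$, then by (20) at least $2\cdot\frac74|F|-3|F|=|F|/2$ indices occur exactly once in $F$. So $\lambda_F$ involves at least $|F|/2$ variables.

For a set $I$ of at most $3N$ variables, let $\mathcal G_I$ consist of those $F$ with $|F|\le12N$ for which $\lambda_F$ involves only variables in $I$. Every such $F$ has $|F|\le6N$. Hence $\mathcal G_I$ is closed under symmetric difference, and $F\mapsto\lambda_F$ is injective on it. It follows that $\lambda_F\mapsto w_F$ is a well-defined linear functional on the space $W_I=\{\lambda_F:F\in\mathcal G_I\}$.

Call $g\in\mathbb F_2^I$ *consistent* if $\lambda_F(g)=w_F$ for all $F\in\mathcal G_I$. The empty assignment is consistent, and restrictions preserve consistency.

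A consistent $g$ also extends consistently to any $I'\supset I$ with $|I'|\le3N$. Indeed, evaluation at $g$ is a functional on the linear forms in the variables of $I$. This space meets $W_{I'}$ exactly in $W_I$, where the two functionals agree. A common linear extension to all forms in the variables of $I'$ is the desired assignment.

*Step 4: equivalence.* Write $g|_e=(g_{i(e,l)})_{l\le3}$. Declare
$$((e_l,a_l))_l\approx((e_l,a_l+g|_{e_l}))_l$$
whenever $g$ is consistent on the set $I$ of indices of the $e_l$. Property (a) follows by restriction. Property (b) holds because all literals of a given variable are shifted by the same bit.

For (c), we have $|I|\le3(N-1)$. For each equation $e$, choose a consistent extension $g^{(e)}$ of $g$ to $I$ together with the indices of $e$. It satisfies equation $e$. So $(e,a)\mapsto(e,a+g^{(e)}|_e)$ is the required bijection. ∎

## 6. The proofs of the main results

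*Proof of Theorem 3.4.* (i) Fix a time as in the statement at which $\gamma_t\ge0$; Proposition 3.2 excludes only a null set. The kernel $L_t$ has a version measurable for $\mathcal H\otimes\mathcal H$, for some countably generated $\mathcal H\subset\mathcal F_t$. Take finite $\sigma$-fields $\mathcal H_k\uparrow\mathcal H$, and let $L_{(k)}=\mathbb E[L_t\,|\,\mathcal H_k\otimes\mathcal H_k]$.

For a.e. $(\omega_1,\dots,\omega_N)$, the atom $C_i$ of $\mathcal H_k$ containing $\omega_i$ has positive probability. Since $K_t=0$,
$$0\le\mathcal Q_t\Big(\sum_{i=1}^N\frac{1_{C_i}}{\mathbb P(C_i)}\Big)=\sum_{i,j}L_{(k)}(\omega_i,\omega_j)\le N+\sum_{i\ne j}L_{(k)}^{ij}.$$
Martingale convergence gives (12).

For the second assertion, let $\Lambda$ be a weight with $\mathbb E\Lambda=1$. Multiply (12) by $\Lambda^1\cdots\Lambda^N$ and integrate. This gives $N(N-1)\mathcal Q_t(\Lambda)\ge-N$.

(ii) Take the graphs of Lemma 5.2, with $\kappa=0$ and $\beta=N/(N-1)$. For $A_+$, the Motzkin–Straus inequality gives $\beta\alpha\le1$. By (17) and (18), $u\equiv0$ is optimal in $\mathsf P(A_+,0,\beta)$. By Lemma 5.1, it passes every $N$-copy SMP in $\mathsf P(A_-,0,\beta)$. In that problem, a clique $\mathcal C$ on $k$ vertices gives
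$$\gamma_t\le\mathcal Q(\Lambda_{\mathcal C})=1-\beta\Big(1-\frac1k\Big)=-\frac1{N-1}+\frac\beta k .$$
This is less than $-\varepsilon$ for large $k$. ∎

*Proof of Theorem 3.5.* (i) For fixed $(\omega_3,\dots,\omega_N)$, the function $\omega_1\mapsto\phi^1$ is a weight. So (13) follows from Proposition 3.2.

Now suppose a control satisfies (13). Use a countable, uniformly dense family of functions $\phi$. For a.e. $t$, there is a set $\mathcal Z\subset\Omega^{N-2}$ of full measure on which (13) holds for all nonnegative $\phi\in C_c$ simultaneously. At each point of $\mathcal Z$, bounded a.s. approximation extends it to all bounded Borel $\phi\ge0$.

Fix such a $t$ with $K_t\ge\kappa$ and $|L_t|\le1$, and drop the subscript. Choose a symmetric $\mathcal F_t\otimes\mathcal F_t$-measurable version of $L$ that is bounded by $1$ everywhere.

Let $\Lambda$ be a weight with $\mathbb E\Lambda=1$ and $\mathcal Q(\Lambda)=-\delta<0$. Then $\kappa\,\mathbb E|\Lambda|^2\le1$, so Jensen's inequality gives
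$$\mathbb E[\Lambda\log\Lambda]\le\log\mathbb E|\Lambda|^2\le\log(1/\kappa). \tag{21}$$

We choose points $z_1,\dots,z_{N-1}\in\Omega$ successively and put
$$\Lambda_k=\mathbb E\big[\Lambda\,\big|\,K,L(\cdot,z_1),\dots,L(\cdot,z_k)\big].$$
For $k\le N-2$, we maintain the property that almost every completion of $(z_1,\dots,z_k)$ to an $(N-2)$-tuple lies in $\mathcal Z$. This holds for $k=0$, and it implies $\mathcal Q(\Lambda_k)\ge0$.

The conditional Jensen inequality gives $\mathbb E[K|\Lambda_k|^2]\le\mathbb E[K|\Lambda|^2]$. Hence, for $k\le N-2$,
$$\delta\le\mathcal Q(\Lambda_k)-\mathcal Q(\Lambda)\le\mathbb E\big[L^{12}(\Lambda_k^1-\Lambda^1)(\Lambda_k^2+\Lambda^2)\big].$$
Since $\Lambda_k+\Lambda$ is nonnegative with mean $2$, the set of $z$ with
$$\mathbb E[L(\cdot,z)(\Lambda_k-\Lambda)]\ge\delta/2$$
has positive probability. Choose $z_{k+1}$ in this set. If $k+1\le N-2$, Fubini's theorem lets us also preserve the completion property.

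By the definition of $\Lambda_{k+1}$, we may replace $\Lambda$ by $\Lambda_{k+1}$ in the last inequality at $z=z_{k+1}$. So $\mathbb E|\Lambda_{k+1}-\Lambda_k|\ge\delta/2$. The tower property and Pinsker's inequality give
$$\mathbb E[\Lambda_{k+1}\log\Lambda_{k+1}]-\mathbb E[\Lambda_k\log\Lambda_k]=\mathbb E\Big[\Lambda_{k+1}\log\frac{\Lambda_{k+1}}{\Lambda_k}\Big]\ge\frac{\delta^2}8 .$$
By Jensen's inequality and (21), all these entropies lie in $[0,\log(1/\kappa)]$. Summing over $k=0,\dots,N-2$ gives $(N-1)\delta^2\le8\log(1/\kappa)$, as required.

(ii) Let $C=48C_0$ and $r=C_0N$. Put
$$c=\frac{\varepsilon(1-\varepsilon)}{16},\qquad\beta=2-(1-\varepsilon)^2,$$
and choose the integer $s$ with $2c\le4^s\kappa<8c$. By (14), $s\ge1$.

Take the graphs of Lemma 5.3, and define their powers on $\Theta_\pm^s$ by
$$A_\pm^{\otimes s}(x,y)=\prod_{l=1}^sA_\pm(x_l,y_l).$$
The powers are $N$-equivalent: relate tuples coordinate by coordinate, and use the product of the bijections in (c). Moreover, $\tau_r(A_+^{\otimes s})=\tau_r(A_+)^s\le2^{-9rs/2}$.

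In $\mathsf P(A_-^{\otimes s},\kappa,\beta)$, the weight $\Lambda_{\mathcal C^s}$ has $\alpha=1$ and second moment $2\cdot4^s$. Therefore
$$\gamma_t\le2\cdot4^s\kappa+1-\beta<\varepsilon(1-\varepsilon)-\varepsilon(2-\varepsilon)=-\varepsilon .$$

In $\mathsf P(A_+^{\otimes s},\kappa,\beta)$, we show that $\mathcal Q(\Lambda)\ge\varepsilon$ for every weight of mean one.

Suppose first that $\alpha\le(1-\varepsilon)^3$. Since $\beta(1-\varepsilon)^2\le1$, we have $\beta\alpha\le1-\varepsilon$, and (18) gives the claim.

Suppose next that $\alpha>(1-\varepsilon)^3$, and write $A=A_+^{\otimes s}$. Two applications of Jensen's inequality give
$$\begin{aligned}\int\prod_{i,j\le r}A(x_i,y_j)\,d\nu^{\otimes2r}&=\int\Big(\int\prod_{i\le r}A(x_i,y)\,\nu(dy)\Big)^rd\nu^{\otimes r}\\&\ge\Big(\int\Big(\int A(x,y)\,\nu(dx)\Big)^r\nu(dy)\Big)^r\ge\alpha^{r^2}.\end{aligned}$$
The left side equals
$$\mathbb E\Big[\Lambda^1\cdots\Lambda^{2r}\prod_{i,j\le r}A(\xi^i,\xi^{r+j})\Big].$$
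By the Cauchy–Schwarz inequality, it is at most $\tau_r(A)^{1/2}(\mathbb E|\Lambda|^2)^r$. Hence $\mathbb E|\Lambda|^2\ge(4^s)^{9/8}\alpha^r$, and
$$\kappa\,\mathbb E|\Lambda|^2\ge2c^{9/8}\kappa^{-1/8}(1-\varepsilon)^{3r}.$$
By (14), both $c^{9/8}$ and $(1-\varepsilon)^{3r}$ are at least $\kappa^{1/16}$. So $\kappa\,\mathbb E|\Lambda|^2\ge2$, and $\mathcal Q(\Lambda)\ge2-1\ge\varepsilon$.

By (17), every control in this second problem satisfies
$$J(v)\ge\frac\varepsilon2\Big(\mathbb E\int_0^1v_t\,dt\Big)^2 .$$
Thus $u\equiv0$ is its unique optimal control. By Lemma 5.1, $u\equiv0$ passes every $N$-copy SMP in $\mathsf P(A_-^{\otimes s},\kappa,\beta)$. ∎

**Remark 2.** The random initial state can be produced from a deterministic one, which is the setting of [11]. Let $\varphi$ be the standard normal density. On a preliminary interval $[-1,0]$ without cost or control, start from $(Y,Z,W)=(0,m/2,0)$ and let
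$$dY=0,\qquad dW=dB,\qquad dZ=m\varphi(W)\,dB+\tfrac m2\varphi'(W)\,dt .$$
Then $Z_0=m\int_{-\infty}^{W_0}\varphi$ is uniform on $(0,m)$. Freeze $W$ after time $0$. No coefficient on $[0,1]$ depends on $W$, so the lower bounds hold for conditions formed on $[0,1]$, the interval on which the control acts.

**Remark 3.** The obstruction comes from the sign constraint on the weights. If $K_t\ge0$ and $K_t,L_t$ are bounded, three copies decide whether $\mathcal Q_t$ is nonnegative on all of $L^2(\mathcal F_t)$.

To see this, let $\mathsf T$ be the self-adjoint operator of $\mathcal Q_t$, and test $\mathcal Q_t(\pi(\mathsf T)L_t(\cdot,\omega_3))\ge0$ for all polynomials $\pi$. The operator $\mathsf T$ is a compact perturbation of multiplication by $K_t$. If it is not nonnegative, it has an isolated eigenvalue $\lambda<0$ with an eigenfunction $f$. Then $\mathbb E[fL_t(\cdot,\omega_3)]=(\lambda-K_t(\omega_3))f(\omega_3)$ is nonzero with positive probability. The test therefore fails when $\pi(\mathsf T)$ is close enough to the spectral projection at $\lambda$.

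**Remark 4.** In Example 1.1, the direction $1$ has $K_t=0$ and $L_t^{12}=M_t^1M_t^2$, which is bounded by $e^t$. After rescaling, (12) reads
$$\sum_{i\ne j}M_t^iM_t^j=\Big|\sum_iM_t^i\Big|^2-\sum_i|M_t^i|^2\ge-Ne^t .$$
So the optimal control rejected by (3) satisfies (12) for every $N$.
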